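\documentclass[12pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thmA}{Theorem}
\renewcommand{\thethmA}{\Alph{thmA}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{dfn}{Definition}

\def\A{\mathcal{A}}
\def\X{\mathcal{X}}
\def\K{\mathbb{K}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}

\begin{document}

\title{Counting the Low-Rank Permutations of a Matrix with Distinct Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A generic matrix of bounded rank is determined by its unordered entries, up to row and column permutations and transposition. We ask what remains true when the entries are only assumed to be pairwise distinct. For fixed $r$ and $n\to\infty$, we prove that such an $n\times n$ matrix, over any field, has at most $(n!)^{2r+1+o(1)}$ permutations of rank at most $r$. We construct complex matrices that attain this bound. Over the reals, the exponent $2r+1$ is optimal if the data may contain $n^{2+o(1)}$ spurious values. Without spurious values the real exponent is strictly smaller. It lies between $r+1$ and $\lfloor 3r/2\rfloor+1$, and we do not determine it for $r\ge2$.
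\end{abstract}
\begin{IEEEkeywords}
Unlabeled Sensing, Unlabeled Principal Component Analysis, List Recovery, Entropy, Janson's Inequality
\end{IEEEkeywords}}

\maketitle

\section{Introduction}

Unnikrishnan, Haghighatshoar \& Vetterli \cite{UHV} showed that a point of a generic $r$-dimensional subspace can be identified from $2r$ of its coordinates, even when these come without labels. Yao, Peng \& Tsakiris \cite{YPT} replaced the known subspace by a rank condition, and recovered a generic matrix of bounded rank after each of its columns had been shuffled. Tsakiris \cite{T} then allowed an arbitrary permutation of all the entries. He proved that a generic matrix is still determined up to the evident symmetries, and he described the answer by a system of power sum equations. A related observation appears in \S 7.3 of \cite{GTT}, and power sum systems for unlabeled sensing are developed further in \cite{LLTZ}.

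These guarantees concern generic data. Here we measure how much of the guarantee of \cite{T} survives for \emph{every} matrix with pairwise distinct entries. This condition holds generically and can be checked on the shuffled data. It is also exactly the condition under which a matrix and its shuffled copy determine the permutation.

A generic $n\times n$ matrix of rank $r<n$ has $2(n!)^2$ permutations of rank at most $r$. In the worst case, linear algebra bounds their number by $(n!)^{4r+o(1)}$ for fixed $r$. We show that over $\C$ the true worst-case exponent is $2r+1$. The examples are simple, and most of the work lies in proving that no matrix, over any field, does better. We also show that real matrices have a smaller exponent, but lose this advantage once a vanishing fraction of spurious values is mixed into the data.

We know of no earlier improvement of the linear algebra bound. The closest precedent for the question is the work of Lemke, Skiena \& Smith \cite{LSS} on the largest number of point sets with given unlabeled distances. Matrices of given rank with entries in a finite set are counted by Manning, Ostafe \& Shparlinski \cite{MOS}. There the matrix size is fixed while the set grows, whereas here the set is barely large enough to fill the matrix. The independent shuffling of blocks in our examples is the operation studied in \cite{TCYZ}.

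\S\ref{sec:prelim} recalls the generic theorem and sets up the counting problem. The results are stated in \S\ref{sec:results} and proved in \S\ref{sec:proofs}. Appendices \ref{app:entropy} and \ref{app:janson} contain the probabilistic background.

\section{Preliminaries}\label{sec:prelim}

\subsection{Generic Recovery}

By a \emph{permutation of a matrix} we mean a matrix of the same size obtained by permuting its entries. The following theorem is our point of departure, although our proofs do not use it.

\begin{thmA}[\cite{T}]\label{thm:generic}
Let $X$ be a generic real $m\times n$ matrix of rank $r<\min\{m,n\}$. The only permutations of $X$ of rank at most $r$ are those obtained by composing row permutations, column permutations and, when $m=n$, transposition.
\end{thmA}

\subsection{The Worst Case}

Throughout, $r\ge1$ is fixed, logarithms are natural, and $[n]=\{1,\dots,n\}$. Constants implied by $O(\cdot)$ depend only on $r$, and $o(\cdot)$ refers to $n\to\infty$.

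\begin{dfn}[arrangements]
For a finite subset $S$ of a field $\K$, let $\A_{r,m\times n}(S)$ be the set of $m\times n$ matrices of rank at most $r$ whose entries are pairwise distinct elements of $S$. For $\K=\R$ or $\C$, set
$$N_\K(r,m\times n)=\max\{\#\A_{r,m\times n}(S):\ S\subset\K,\ \#S=mn\}.$$
\end{dfn}

If $X$ has distinct entries and $S$ is the set of these entries, then $\A_{r,m\times n}(S)$ consists of the permutations of $X$ of rank at most $r$. This is the list of all explanations of the shuffled data. It is also the solution set of the full system of power sum and determinantal equations in \cite{T}. A larger set $S$ models data that contain spurious values.

We will repeatedly use the following fact.

\begin{lem}\label{lem:affine}
A $d$-dimensional affine subspace of $\K^m$ contains at most $(\#S)^d$ points of $S^m$.
\end{lem}
\begin{proof}
It projects injectively onto some $d$ coordinates.
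\end{proof}

Choosing $r$ columns that span the column space, and applying Lemma \ref{lem:affine} to the others, gives
\begin{equation}\label{eq:trivial}
\#\A_{r,m\times n}(S)\le n^r(\#S)^{r(m+n)}.
\end{equation}
For $m=n$ and $\#S=n^2$, this is the bound $(n!)^{4r+o(1)}$ mentioned above.

\section{The Number of Low-Rank Permutations}\label{sec:results}

\subsection{Arbitrary Fields}

Our main result nearly halves the exponent in \eqref{eq:trivial}.

\begin{thm}\label{thm:upper}
For every $r\ge1$ and $\varepsilon>0$ there are $\tau>0$ and $n_0$ with the following property. If $n\ge n_0$ and $S$ is a subset of any field with $\#S\le n^{2+\tau}$, then
$$\#\A_{r,n\times n}(S)\le (n!)^{2r+1+\varepsilon}.$$
\end{thm}

The reason for the saving can be described informally. The rows alone, or the columns alone, can vary in about $n^{2r}$ ways each. But if both vary too freely at once, then two entries collide.

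\subsection{Complex Matrices}

Over $\C$ the exponent in Theorem \ref{thm:upper} is attained, and the rectangular case follows as well.

\begin{thm}\label{thm:complex}
For fixed $r$, and uniformly over $r\le m\le n$,
$$N_\C(r,m\times n)=(mn)^{rn}\,m^m\,n^{o(n)}.$$
In particular, $N_\C(r,n\times n)=(n!)^{2r+1+o(1)}$.
\end{thm}

The symmetries in Theorem \ref{thm:generic} act freely on matrices with distinct entries. Thus, in the square case, the largest possible number of inequivalent explanations of the data is $(n!)^{2r-1+o(1)}$. This is the optimal list size for a version of Theorem \ref{thm:generic} that covers all complex matrices with distinct entries.

\subsection{Real Matrices}

\subsubsection{With Spurious Values}

The complex examples use roots of unity. Over $\R$, geometric progressions can take their place if a few values may go unused.

\begin{thm}\label{thm:spurious}
For all integers $n\ge r$ and $t\ge0$ there is a set $S$ of $n^2+t$ positive integers with
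$$\#\A_{r,n\times n}(S)\ge (n!)^{r+1}\binom{n+\lfloor t/r\rfloor}{n}^{r}.$$
If $r$ is fixed and $t=n^{2+o(1)}$, for instance $t=\lfloor n^2/\log n\rfloor$, then
$$\max\{\#\A_{r,n\times n}(S):\ S\subset\R,\ \#S=n^2+t\}=(n!)^{2r+1+o(1)}.$$
\end{thm}

Taking $t=\lfloor n^{2+\delta}\rfloor$ gives the lower bound $(n!)^{2r+1+r\delta+o(1)}$. Hence $\tau$ must tend to zero with $\varepsilon$ in Theorem \ref{thm:upper}.

\subsubsection{Without Spurious Values}

When every value has to be used, the order of $\R$ yields a further saving.

\begin{thm}\label{thm:real}
For fixed $r$ and $n\ge r$,
$$(n!)^{r+1}\le N_\R(r,n\times n)\le (n!)^{\lfloor 3r/2\rfloor+1+o(1)}.$$
\end{thm}

So the real and complex problems differ in every rank. The two exponents in Theorem \ref{thm:real} agree only for $r=1$, and we leave the gap open for $r\ge2$. We do not treat repeated entries or the non-rectangular ladders of \cite{T}.

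\section{Proofs}\label{sec:proofs}

The upper bounds estimate the entropy of a uniformly random arrangement. We first condition on a few rows and columns, which makes the others nearly independent. This is a standard device in correlation rounding \cite{RT} and in finite de Finetti theorems \cite{BGK}. We then use Janson's inequality \cite{J,RW} to see how independent rows and columns can avoid repeated entries. For Theorem \ref{thm:real} we add a fingerprint argument in the spirit of \cite{KW}, and the idea from \cite{LSS} of always placing the largest unexplained value.

\subsection{Proof of Theorem \ref{thm:upper}}\label{sub:upper}

Let $0<\varepsilon<1$, let $n$ be large in terms of $r$ and $\varepsilon$, and assume $\#S\le n^3$. It suffices to obtain the exponent $2r+1+O(\varepsilon)$.

A matrix in $\A_{r,n\times n}(S)$ has some rank $\rho\in[r]$ and an invertible $\rho\times\rho$ submatrix. There are $n^{O(1)}$ possibilities for the size, position and value of that submatrix. After permuting rows and columns, it is therefore enough to bound the set $\X$ of matrices in $\A_{r,n\times n}(S)$ of rank $\rho$ whose bottom right $\rho\times\rho$ block is a given invertible matrix $P$. We assume $\X\ne\emptyset$.

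Let $X=(x_{ij})$ be uniform on $\X$, so that $H(X)=\log\#\X$. Let $u_i\in S^\rho$ consist of the last $\rho$ entries of row $i$, and $v_j\in S^\rho$ of the last $\rho$ entries of column $j$. Then
$$x_{ij}=\langle u_i,v_j\rangle,\qquad\text{where }\langle u,v\rangle=u^\top P^{-1}v.$$
Orthogonal complements will refer to this non-degenerate pairing. The law of $X$ is invariant under permutations of the first $n-\rho$ rows, and of the first $n-\rho$ columns.

\subsubsection{Independent Rows and Columns}

Set $p=\lfloor n^{3/4}\rfloor$.

\begin{dfn}[compatible, admissible]
Two sets $U,V\subset\K^\rho$ are compatible if the pairing is injective on $U\times V$ and takes its values there in $S$. Two probability measures $\mu,\nu$ on $S^\rho$ are admissible if $p$ samples from $\mu$ and $p$ samples from $\nu$, all independent, form compatible sets with probability at least $\exp(-p^2\log^3 n/n)$.
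\end{dfn}

Compatibility passes to subsets.

\begin{lem}\label{lem:pin}
There is $k\le n/\log n$ such that $F=(u_1,v_1,\dots,u_k,v_k)$ has entropy $O(n)$ and, with probability $1-o(1)$, the conditional laws of $u_{k+1}$ and $v_{k+1}$ given $F$ are admissible.
\end{lem}
\begin{proof}
The pairs $w_i=(u_i,v_i)$, $i\le n-\rho$, are exchangeable. Hence the numbers $h_i=H(w_{i+1}\mid w_1,\dots,w_i)$ are non-increasing, and they lie in $[0,6r\log n]$. Among the multiples $k$ of $2p$ with $k+2p\le n/\log n$, there is thus one with $h_k-h_{k+2p}=O(p\log^2n/n)$. For this $k$ we have $H(F)\le kh_0=O(n)$.

Given $F$, let $D$ be the relative entropy of the joint law of $w_{k+1},\dots,w_{k+2p}$ with respect to the product of its $2p$ equal marginals. By Proposition \ref{prp:entropy},
$$\E D=\sum_{i=0}^{2p-1}(h_k-h_{k+i})=O(p^2\log^2n/n).$$
By Markov's inequality, $D\le p^2\log^3n/n$ with probability $1-o(1)$. Under the joint law, the sets $\{u_{k+1},\dots,u_{k+p}\}$ and $\{v_{k+p+1},\dots,v_{k+2p}\}$ are always compatible. Under the product law they are therefore compatible with probability at least $e^{-D}$, again by Proposition \ref{prp:entropy}.
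\end{proof}

\subsubsection{Collisions}

The next lemma is the core of the proof. It says that compatibility is very unlikely when both measures are spread over many more than $n$ essentially different vectors.

\begin{lem}\label{lem:collision}
Suppose that $\#S\le\kappa n^2$ with $\kappa\ge1$, that $10\kappa\le Q\le n^{1/4}$, and that $n^{2/3}\le q\le n^{3/4}$. Let $\mu,\nu$ be probability measures with finite supports $U,V\subset\K^\rho$. Call $u,u'\in U$ similar if
$$\nu\{v:\langle u,v\rangle=\langle u',v\rangle\}>Q^{-2},$$
and define similarity in $V$ symmetrically. Assume that, for each element of $U$ or of $V$, the elements similar to it have total measure at most $1/(Q^2n)$.

Retain each $u\in U$ with probability $q\mu(u)$ and each $v\in V$ with probability $q\nu(v)$, all independently. Then the retained sets are compatible with probability at most $e^{-\gamma G}$, where
$$G=\frac{Q}{\kappa}\cdot\frac{q^2}{n}$$
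and $\gamma>0$ is an absolute constant.
\end{lem}
\begin{proof}
Every element is similar to itself, so all atoms have measure at most $1/(Q^2n)$. In each of three cases we construct a measure $\psi$ on tuples whose retention violates compatibility. We then apply Proposition \ref{prp:tuples} to the disjoint union of $U$ and $V$, with weights $\mu$ and $\nu$. In its notation, we must check that $q^j/D_j\ge G/10$ for every $j$. The hypotheses give
\begin{equation}\label{eq:ranges}
q\ge G,\qquad q\ge Q^2,\qquad q^2/n\ge Q.
\end{equation}

We call the elements of $U\times V$ cells, and measure them by $\mu\times\nu$. A cell $(u,v)$ is \emph{row-heavy} if
$$\xi(u,v):=\nu\{v':\langle u,v'\rangle=\langle u,v\rangle\}\ge 1/(Qn).$$
\emph{Column-heavy} cells are defined symmetrically.

\emph{Case 1: the cells with value outside $S$ have measure at least $1/5$.} Let $\psi$ be the restriction of $\mu\times\nu$ to these cells. We can take $D_1=D_2=1$, and \eqref{eq:ranges} suffices.

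\emph{Case 2: the row-heavy cells, or the column-heavy cells, have measure at least $1/5$.} By symmetry assume the former. When $(u,v)$ is row-heavy and $\langle u,v'\rangle=\langle u,v\rangle$, set
$$\psi(u,v,v')=\mu(u)\nu(v)\nu(v')/\xi(u,v),$$
and otherwise set $\psi=0$. This measure has mass in $[1/5,1]$ and is symmetric in $v,v'$. Its marginals on $(u,v)$ and on $(u,v')$ are at most $\mu\times\nu$. Its density with respect to $\mu\times\nu\times\nu$ is at most $Qn$.

Delete the triples in which $v,v'$ are similar, which include those with $v=v'$. The mass lost is at most $Qn/(Q^2n)\le1/10$. The marginal on $(v,v')$ now has density at most $Qn\cdot Q^{-2}$. So we can take
$$D_1=1,\qquad D_2=n/Q,\qquad D_3=Qn,$$
and \eqref{eq:ranges} gives $q^j/D_j\ge G$.

\emph{Case 3: neither of the above holds.} Let $\Gamma$ be the set of cells that have value in $S$ and are neither row-heavy nor column-heavy. It has measure at least $2/5$. Let $\varphi(s)$ be the measure of the cells of $\Gamma$ with value $s$. Remove from $\Gamma$ all cells whose value satisfies $\varphi(s)<1/(10\kappa n^2)$. Measure at least $3/10$ remains. When $(u,v)$ and $(u',v')$ are remaining cells with the same value $s$, set
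$$\psi(u,v,u',v')=\mu(u)\nu(v)\mu(u')\nu(v')/\varphi(s),$$
and otherwise set $\psi=0$. The mass lies in $[3/10,1]$, and the marginals on $(u,v)$ and on $(u',v')$ are at most $\mu\times\nu$.

For fixed $u'$ and $s$, the vectors $v'$ with $(u',v')\in\Gamma$ and $\langle u',v'\rangle=s$ have measure at most $1/(Qn)$, because no cell of $\Gamma$ is row-heavy. So summing over $v'$ leaves a density of at most $10\kappa n/Q$. The same argument applies to each of the other three coordinates, and summing over a second coordinate preserves the bound. Thus we can take
$$D_1=1,\qquad D_2=D_3=10\kappa n/Q,\qquad D_4=10\kappa n^2.$$
Finally delete the tuples with $u=u'$ or $v=v'$. Their mass is at most $2D_2/(Q^2n)\le1/10$. By \eqref{eq:ranges}, $q^j/D_j\ge G/10$ for every $j$.
\end{proof}

\subsubsection{Types}

We now cut the two supports into parts on which similarity is governed by linear algebra. For each pair of parts, one of the two will look like a set of only about $n$ vectors when paired against the other.

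\begin{lem}\label{lem:types}
There is $\tau\in(0,\varepsilon)$, depending only on $r$ and $\varepsilon$, such that the following holds. Suppose that $\#S\le n^{2+\tau}$ and that $\mu,\nu$ are admissible. Then their supports have partitions $U_0,U_1,\dots$ and $V_0,V_1,\dots$, each with at most $n^\varepsilon+1$ parts, and there are linear subspaces $A_\alpha\supset U_\alpha$ and $B_\beta\supset V_\beta$ for $\alpha,\beta\ge1$, such that:
\begin{enumerate}
\item $\mu(U_0)\le2\varepsilon$ and $\nu(V_0)\le2\varepsilon$;
\item for all $\alpha,\beta\ge1$, either $U_\alpha$ meets at most $n^{1+\varepsilon}$ cosets of $B_\beta^\perp$, or $V_\beta$ meets at most $n^{1+\varepsilon}$ cosets of $A_\alpha^\perp$.
\end{enumerate}
\end{lem}
\begin{proof}
Set $J=\lceil 2r/\varepsilon\rceil$, $\tau=\varepsilon/(100\cdot22^J)$ and $T_i=n^{22^i\tau}$. We refine partitions of the two supports in stages $i=0,\dots,J$. Every part has an assigned subspace containing it. Initially each support is a single part, with assigned subspace $\K^\rho$.

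At the start of stage $i$, each partition has at most $T_i$ parts. As long as what remains of one of these parts meets a proper subspace of its assigned subspace in a set of measure greater than $T_i^{-21}$, split off that set and assign the proper subspace to it. New parts are not split again during this stage. Each partition ends the stage with at most $T_i+T_i^{21}\le T_{i+1}$ parts.

Consider the mean assigned dimension under $\mu$ plus that under $\nu$. This quantity lies in $[0,2r]$, and in each stage it drops by at least the total measure split off. So in some stage $i\le J$ that measure is at most $\varepsilon$. Fix this stage, and put
$$T=T_i\in[n^\tau,n^{\varepsilon/100}],\qquad\theta=T^{-3}.$$
Let $U'_\alpha\subset A_\alpha$ and $V'_\beta\subset B_\beta$ be what remains of the parts present at its start, with their assigned subspaces. There are at most $T$ of each. By construction,
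\begin{equation}\label{eq:spread}
\nu(V'_\beta\cap W)\le\theta^7\quad\text{for every proper subspace }W\subsetneq B_\beta,
\end{equation}
and likewise for $U'_\alpha$.

Fix $\alpha,\beta$, and define
\begin{align*}
U^*&=\{u\in U'_\alpha:\ \mu(U'_\alpha\cap(u+B_\beta^\perp))\le\theta^7/n\},\\
V^*&=\{v\in V'_\beta:\ \nu(V'_\beta\cap(v+A_\alpha^\perp))\le\theta^7/n\}.
\end{align*}
We claim that $\mu(U^*)<\theta$ or $\nu(V^*)<\theta$.

Suppose not. Let $\mu^*\le\mu/\theta$ and $\nu^*\le\nu/\theta$ be the measures conditioned on $U^*$ and $V^*$. We apply Lemma \ref{lem:collision} to them with
$$\kappa=T,\qquad Q=\theta^{-3}=T^9,\qquad q=\theta p/4.$$
The numerical hypotheses hold because $n^\tau\le T\le n^{1/100}$. If $u,u'\in U^*$ are similar, then $(u-u')^\perp$ meets $V'_\beta$ in $\nu$-measure greater than $\theta Q^{-2}=\theta^7$. By \eqref{eq:spread}, this forces $u-u'\in B_\beta^\perp$. So the elements similar to $u$ have $\mu^*$-measure at most $\theta^6/n=1/(Q^2n)$. The same holds in $V^*$. Hence the retained sets are compatible with probability at most
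\begin{equation}\label{eq:small}
\exp\big(-\gamma T^2p^2/(16n)\big).
\end{equation}

On the other hand, draw a Poisson number of samples, with mean $p/2$, from each of $\mu$ and $\nu$, independently. The events that individual vectors are drawn are then independent. A vector $u\in U^*$ has $\mu(u)\le1/n$, so it is drawn with probability
$$1-e^{-p\mu(u)/2}\ge p\mu(u)/4\ge q\mu^*(u),$$
and similarly for $V^*$. We can therefore realize the retained sets as subsets of the drawn sets. By Markov's inequality, both sample sizes are at most $p$ with probability at least $1/4$. Admissibility now shows that the retained sets are compatible with probability at least $\frac14\exp(-p^2\log^3n/n)$. Since $T\ge n^\tau$, this contradicts \eqref{eq:small} and proves the claim.

For each pair $(\alpha,\beta)$, discard one of $U^*,V^*$ that has measure less than $\theta$. The total measure discarded is at most $T^2\theta\le\varepsilon$. Let $U_\alpha,V_\beta$ be what is left of $U'_\alpha,V'_\beta$, and let $U_0,V_0$ contain the rest of the supports. Then 1) holds. If $U^*$ was discarded for $(\alpha,\beta)$, every coset of $B_\beta^\perp$ that meets $U_\alpha$ has measure greater than $\theta^7/n$. There are at most $T^{21}n\le n^{1+\varepsilon}$ such cosets. The other case is symmetric, so 2) holds.
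\end{proof}

\subsubsection{Labels}\label{sub:labels}

Assume $\#S\le n^{2+\tau}$. Condition on a value $F=f$ for which the conditional laws $\mu,\nu$ of Lemma \ref{lem:pin} are admissible, and apply Lemma \ref{lem:types}. Say that $V_\beta$ is \emph{cheap for} $U_\alpha$ if $U_\alpha$ meets at most $n^{1+\varepsilon}$ cosets of $B_\beta^\perp$. For $\alpha\ge1$ set
$$E_\alpha=A_\alpha\cap\bigcap_{V_\beta\text{ cheap for }U_\alpha}B_\beta^\perp .$$
Give $u\in U_\alpha$ the \emph{label} $(\alpha,u+E_\alpha)$, and put $d(u)=\dim E_\alpha$. Let $a(u)$ be the least number of the spaces $B_\beta^\perp$ in this intersection that suffice to cut out $E_\alpha$ from $A_\alpha$. The cosets of $u$ modulo these spaces determine its label. So at most $n^{(1+\varepsilon)a(u)}$ labels occur on $U_\alpha$.

Give $u\in U_0$ the label $(0,\{u\})$, and put $a(u)=d(u)=0$. Define cheapness for $V_\beta$, the labels of vectors $v$, and numbers $a'(v),d'(v)$ symmetrically.

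\begin{lem}\label{lem:dimension}
For all $u$ in the support of $\mu$ and $v$ in the support of $\nu$,
$$a(u)+d(u)+a'(v)+d'(v)\le r+1,\qquad d(u)+d'(v)\le r.$$
\end{lem}
\begin{proof}
Let $u\in U_\alpha$ and $v\in V_\beta$. If $\alpha\ge1$, we can reach $E_\alpha$ from $A_\alpha$ by intersections that each lower the dimension, so $a(u)+d(u)\le\dim A_\alpha$. Likewise $a'(v)+d'(v)\le\dim B_\beta$ if $\beta\ge1$. This settles the case where $\alpha$ or $\beta$ is zero.

Otherwise, by Lemma \ref{lem:types} and symmetry, we may assume that $V_\beta$ is cheap for $U_\alpha$. Intersect first with $B_\beta^\perp$, which has dimension $\rho-\dim B_\beta$. This gives
$$d(u)\le\rho-\dim B_\beta,\qquad a(u)+d(u)\le1+\rho-\dim B_\beta.$$
Combining these with $a'(v)+d'(v)\le\dim B_\beta$ proves both inequalities.
\end{proof}

For $k<i\le n-\rho$, the vectors $u_i$ and $v_i$ have conditional laws $\mu$ and $\nu$. The other vectors are determined by $f$ and $P$, and we label them as if they belonged to $U_0$ or $V_0$. Let $Z$ be the list of all $2n$ labels. Revealing $\alpha$ first shows that the label of a vector with law $\mu$ has entropy at most
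$$\log(n^\varepsilon+1)+\mu(U_0)\,r\log\#S+(1+\varepsilon)(\E_\mu a)\log n.$$
By subadditivity,
\begin{equation}\label{eq:labels}
H(Z\mid F=f)\le\big(\E_\mu a+\E_\nu a'+O(\varepsilon)\big)\,n\log n.
\end{equation}
Given $Z$, each $u_i$ lies in $S^\rho$ and in a known affine space of dimension $d(u_i)$, and similarly for $v_j$. By Lemma \ref{lem:affine},
\begin{equation}\label{eq:rest}
H(X\mid Z,F=f)\le(2+\tau)\big(\E_\mu d+\E_\nu d'\big)\,n\log n.
\end{equation}
Adding \eqref{eq:labels} and \eqref{eq:rest}, and using both inequalities of Lemma \ref{lem:dimension}, we obtain
$$H(X\mid F=f)\le(2r+1+O(\varepsilon))\,n\log n.$$
The remaining values of $F$ have total probability $o(1)$, and for them $H(X\mid F=f)\le 2rn\log\#S=O(n\log n)$. Since $H(F)=O(n)$,
$$\log\#\X=H(F)+H(X\mid F)\le(2r+1+O(\varepsilon))\,n\log n.$$
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:complex}}

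For the lower bound, write $m=m_1+\dots+m_r$ with every $m_k\ge\lfloor m/r\rfloor$. Choose distinct positive reals $\lambda_{kj}$ for $k\in[r]$ and $j\in[n]$, and set
$$S=\{\omega\lambda_{kj}:\ k\in[r],\ j\in[n],\ \omega^{m_k}=1\}.$$
This set has $mn$ elements. Index the rows by the $m$ pairs $(k,\omega)$ with $\omega^{m_k}=1$. For each $k$, choose a permutation $\sigma_k$ of $[n]$ and $m_k$-th roots of unity $\omega_{k1}=1,\omega_{k2},\dots,\omega_{kn}$. In row $(k,\omega)$ and column $j$ place the number
$$\omega\,\omega_{kj}\,\lambda_{k\sigma_k(j)}.$$
Then list the rows in any order.

Every element of $S$ occurs once. Rows with the same $k$ are proportional, so the rank is at most $r$. The first entry of a row reveals its index $(k,\omega)$, and the matrix then reveals all the choices made. Hence
$$N_\C(r,m\times n)\ge m!\,(n!)^r\prod_{k=1}^r m_k^{\,n-1}\ge(mn)^{rn}\,m^m\,e^{-O(n)}.$$

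For the upper bound, let $\#S=mn$. If $m\le n/\log n$, then \eqref{eq:trivial} gives $(mn)^{rn}e^{O(n)}$, which suffices. Otherwise $\#S=m^{2+o(1)}$. Specify the positions of $m$ columns that span the column space, in at most $2^n$ ways. By Theorem \ref{thm:upper}, the number of possibilities for this square submatrix is at most
$$m^{(2r+1+o(1))m}\le(mn)^{rm}\,m^m\,n^{o(n)}.$$
By Lemma \ref{lem:affine}, each of the other $n-m$ columns then has at most $(mn)^r$ possibilities. \qed

\subsection{Proof of Theorem \ref{thm:spurious}}

Write $n=n_1+\dots+n_r$ with positive parts, and put $g=\lfloor t/r\rfloor$. Let $S$ be any set of $n^2+t$ positive integers that contains the $n^2+rg$ numbers
$$3^k2^e,\qquad k\in[r],\quad 0\le e<nn_k+g.$$
For each $k$, choose integers $e_{k1},\dots,e_{kn}$ such that the intervals $[e_{kj},e_{kj}+n_k)$ are disjoint and lie in $[0,nn_k+g)$. This amounts to ordering the intervals and distributing $g$ unused integers among $n+1$ gaps, so there are $n!\binom{n+g}{n}$ choices.

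Index the rows by the pairs $(k,i)$ with $0\le i<n_k$. Place $3^k2^{i+e_{kj}}$ in row $(k,i)$ and column $j$, and list the rows in any of the $n!$ orders. The entries are distinct elements of $S$, and the rank is at most $r$. The power of $3$ in a row reveals $k$, and comparison with the other rows having that power reveals $i$. So different choices give different matrices, which proves the first statement.

If $t=n^{2+o(1)}$, then $\binom{n+g}{n}\ge(g/n)^n=(n!)^{1+o(1)}$. This gives the lower bound in the second statement, and Theorem \ref{thm:upper} gives the upper bound. \qed

\subsection{Proof of Theorem \ref{thm:real}}

The lower bound is Theorem \ref{thm:spurious} with $t=0$. For the upper bound we keep the labels of \S\ref{sub:labels} and improve \eqref{eq:rest} by means of the following lemma.

\begin{lem}\label{lem:tiling}
For $l\in[2n]$, let $\Lambda_l\subset\R^{m_l}$ be an affine subspace of dimension $d_l\le r$, where $0\le m_l\le n$ and $\sum_l m_l=n^2$. Let $S$ be a set of $n^2$ reals. Call $y\in\prod_l\Lambda_l$ a tiling if the coordinates of the $y_l$ together list each element of $S$ once. For large $n$, the number of tilings is at most
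$$(\log n)^{O(n)}\prod_l n^{\lfloor3d_l/2\rfloor}.$$
\end{lem}
\begin{proof}
Set $L=\lceil\log^3n\rceil$.

\emph{Step 1: a reference tiling.} Call the vectors in the sets $\Lambda_l\cap S^{m_l}$ candidates. By Lemma \ref{lem:affine}, there are at most $2n^{2r+1}$ of them. Given a tiling $y$, form a set $I$ from $\lceil n/\log n\rceil$ independent uniform elements of $[2n]$. Consider a candidate that shares a value with more than $L$ of the $y_l$. The probability that it shares no value with any $y_l$, $l\in I$, is at most $\exp(-\frac12\log^2n)$. By the union bound, we can fix $I$ so that this happens for no such candidate.

Group the tilings according to $I$ and $(y_l)_{l\in I}$. There are at most $2^{2n}n^{2r\lceil n/\log n\rceil}=e^{O(n)}$ groups, so it suffices to bound one group. Fix a member $y^0$ of it, and let $C_1,\dots,C_{2n}$ be the sets of values of its components. Each has at most $n$ elements.

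For every $y$ in the group, each $y_l$ takes its values in at most $L$ of these sets. This is clear for $l\in I$. For $l\notin I$ it holds because $y_l$ is a candidate that shares no value with $y_{l'}=y^0_{l'}$ for any $l'\in I$.

\emph{Step 2: bundles.} Identify $\Lambda_l$ with $\R^{d_l}$, and let $z_l$ correspond to $y_l$. The coordinates become affine functions $g_i(z)+b_i$, whose linear parts $g_i$ span the dual space. By the span of a set of coordinates we mean the span of their linear parts. Call a non-empty set of coordinates a \emph{bundle} if every proper subspace of its span contains $g_i$ for less than a fraction $1/(2L)$ of its members $i$.

A set of at most $n$ coordinates whose span has dimension $d$ can be partitioned into at most $(2L\log n+2)^d$ bundles. This is clear for $d=0$. In general, while the remaining set is non-empty and not a bundle, remove at least a fraction $1/(2L)$ of it with smaller span. This happens at most $2L\log n+1$ times, and induction applies to the removed sets. We fix such a partition for each $l$. It has $(\log n)^{O(1)}$ bundles.

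\emph{Step 3: bundles that add at least two dimensions.} For each $l$ we maintain a space $W_l$ of linear functionals whose values at $z_l$ have been specified, starting with $W_l=0$. Suppose that adding the span of some bundle raises $\dim W_l$ by $k\ge2$. We count the possible evaluations at $z_l$ on the enlarged space, given the evaluation on $W_l$.

By Step 1, each possible evaluation puts at least a fraction $1/L$ of the coordinates of the bundle in a single set $C\in\{C_1,\dots,C_{2n}\}$. Fix $C$, and draw $k$ coordinates of the bundle uniformly and independently. Say that the draw succeeds for an evaluation if all $k$ values lie in $C$ and the $k$ linear parts are independent modulo $W_l$.

Before each of the $k$ choices, the space spanned by $W_l$ and the earlier choices meets the span of the bundle in a proper subspace. It thus excludes less than a fraction $1/(2L)$ of the bundle. So the draw succeeds with probability at least $(2L)^{-k}$ for each evaluation associated with $C$. On the other hand, a given draw succeeds for at most $(\#C)^k\le n^k$ evaluations, because the $k$ values determine the evaluation. Summing over $C$, there are at most
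$$2n(2Ln)^k=n^{k+1}(\log n)^{O(1)}$$
possible evaluations.

We enlarge $W_l$ in this way as long as possible, in an order that does not depend on $y$. Let $e_l$ be its final dimension. Since $k+1\le\lfloor3k/2\rfloor$ for $k\ge2$, there are at most $n^{\lfloor3e_l/2\rfloor}(\log n)^{O(1)}$ possible evaluations on $W_l$. From now on every bundle adds at most one dimension to $W_l$, and this remains true as $W_l$ grows.

\emph{Step 4: the largest unexplained value.} Call a coordinate of $\Lambda_l$ known if its linear part lies in $W_l$. Suppose that some coordinate is unknown. Let $s$ be the largest element of $S$ that is not the value of a known coordinate of any $\Lambda_l$. Since $y$ is a tiling, $s$ is the largest value of an unknown coordinate. Specify the index $l$ and the bundle in which it occurs, in at most $n(\log n)^{O(1)}$ ways.

Fix a functional $g\notin W_l$ in the span of that bundle, and put $\zeta=g(z_l)$. The unknown coordinates of the bundle have values $c_i\zeta+c_i'$, where $c_i\ne0$ and $c_i'$ are known. Hence
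$$s=\max_i\,(c_i\zeta+c_i').$$
The right side is a convex function of $\zeta$ that is constant on no interval. So there are at most two possibilities for $\zeta$. We specify one, add $g$ to $W_l$, and repeat.

The tiling is determined after $\sum_l(d_l-e_l)\le 2rn$ repetitions. The lemma follows from $\lfloor3e_l/2\rfloor+d_l-e_l\le\lfloor3d_l/2\rfloor$.
\end{proof}

Return to \S\ref{sub:upper} with $\K=\R$ and $\#S=n^2$. Fix an admissible value $f$ of $F$ and a value of $Z$. Choose a point $\hat u_i$ or $\hat v_j$ in the affine space recorded by each label.

Let the labels of $u_i$ and $v_j$ have first components $\alpha$ and $\beta$. Assign the position $(i,j)$ to column $j$ if $\alpha=0$, or if $\alpha,\beta\ge1$ and $V_\beta$ is cheap for $U_\alpha$. In the first case $u_i=\hat u_i$. In the second, $u_i-\hat u_i\in B_\beta^\perp$ and $v_j\in B_\beta$. In both cases
$$x_{ij}=\langle\hat u_i,v_j\rangle.$$
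Assign every other position to its row. For such a position, either $\beta=0$ or, by Lemma \ref{lem:types}, $U_\alpha$ is cheap for $V_\beta$. Hence $x_{ij}=\langle u_i,\hat v_j\rangle$.

The entries assigned to row $i$ are therefore known linear functions of $u_i$. They form a vector in a known affine space of dimension at most $d(u_i)$. The same holds for the columns. These $2n$ vectors determine $X$, and they form a tiling. Lemma \ref{lem:tiling} allows us to replace \eqref{eq:rest} by
$$H(X\mid Z,F=f)\le\big(\E_\mu\lfloor3d/2\rfloor+\E_\nu\lfloor3d'/2\rfloor+o(1)\big)\,n\log n.$$
By Lemma \ref{lem:dimension},
$$a(u)+a'(v)+\lfloor3d(u)/2\rfloor+\lfloor3d'(v)/2\rfloor\le r+1+\lfloor r/2\rfloor.$$
Adding \eqref{eq:labels} and averaging over $F$ as before, we get
$$\log\#\X\le\big(\lfloor3r/2\rfloor+1+O(\varepsilon)\big)\,n\log n.$$
Since $\varepsilon$ was arbitrary, the theorem follows. \qed

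\appendices

\section{Entropy}\label{app:entropy}

For random variables with finitely many values, $H$ denotes Shannon entropy. For probability measures on a finite set, $D(P_1\|P_2)=\sum_xP_1(x)\log(P_1(x)/P_2(x))$ is the relative entropy. The following facts are standard \cite{CT}. The last is an instance of the log-sum inequality.

\begin{prp}\label{prp:entropy}
\leavevmode
\begin{enumerate}
\item A variable with at most $N$ values has entropy at most $\log N$, with equality if it is uniform on $N$ values.
\item $H(Y,Y')=H(Y)+H(Y'\mid Y)$, and further conditioning does not increase conditional entropy.
\item The relative entropy of the law of $(Y_1,\dots,Y_k)$ with respect to the product of its marginals is $\sum_iH(Y_i)-H(Y_1,\dots,Y_k)$.
\item An event of probability $1$ under $P_1$ has probability at least $e^{-D(P_1\|P_2)}$ under $P_2$.
\end{enumerate}
\end{prp}

\section{Janson's Inequality}\label{app:janson}

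We use the weighted form of Janson's inequality \cite{J}.

\begin{prp}[Remark 3 in \cite{RW}]\label{prp:janson}
Let $R$ be a random subset of a finite set, with elements included independently. Let $(e_i)$ be a finite list of non-empty subsets, let $c_i>0$, and set $Y_i=c_i\mathbf 1[e_i\subset R]$. Put
$$M=\sum_i\E Y_i,\qquad\Delta=\sum_{e_i\cap e_j\ne\emptyset}\E\,Y_iY_j,$$
where the second sum is over ordered pairs and includes $i=j$. Then $R$ contains none of the $e_i$ with probability at most $\exp(-M^2/(2\Delta))$.
\end{prp}

It has the following consequence for measures on tuples.

\begin{prp}\label{prp:tuples}
Let $R$ contain each element $z$ of a finite set independently with probability $qw(z)\in(0,1]$. Let $t\le4$, and let $\psi$ be a measure on $t$-tuples of distinct elements, with total mass in $[1/10,1]$. Suppose that, for every $j\in[t]$, each marginal of $\psi$ on $j$ coordinates is at most $D_j\,w(z_1)\cdots w(z_j)$ at $(z_1,\dots,z_j)$. Then $R$ contains no tuple from the support of $\psi$ with probability at most
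$$\exp\Big(-\gamma_0\min_{j\in[t]}q^j/D_j\Big),$$
where $\gamma_0>0$ is an absolute constant.
\end{prp}
\begin{proof}
Apply Proposition \ref{prp:janson} to the tuples $e$ in the support of $\psi$, with weights $c_e=\psi(e)/\prod_{z\in e}(qw(z))$. Then $M\ge1/10$ and
$$\Delta=\sum_{e\cap e'\ne\emptyset}\frac{\psi(e)\psi(e')}{\prod_{z\in e\cap e'}(qw(z))}.$$
Fix $e$, the $j$ elements that it shares with $e'$, and their positions in $e'$. By the bound on the marginals, the corresponding terms sum to at most $\psi(e)D_j/q^j$. For each $e$, the number of such patterns is bounded by an absolute constant. Since $\psi$ has mass at most $1$, it follows that $\Delta$ is at most an absolute constant times $\max_jD_j/q^j$.
\end{proof}

\end{document}
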